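# An Entropy Law for Posterior Clustering with the Uniform Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform process is a clustering prior that divides $N$ observations into about $\sqrt{2\theta N}$ clusters with a flat distribution of sizes. We ask what these characteristics become after conditioning on data. We fix the concentration parameter $\theta$ and the base distribution, and assume i.i.d. data from a mixture of a smooth kernel over a compact parameter set. Let $h$ be the least relative entropy, with respect to the base distribution, of a mixing distribution that generates the data. When $0<h<\infty$, the posterior number of clusters is asymptotic to
$$(1-e^{-h})\sqrt{\frac{\theta N}{h-1+e^{-h}}}.$$
We also find the limiting distribution of cluster sizes, which is no longer flat, and the leading term of the log marginal likelihood ratio. For finite Gaussian location mixtures in $d$ dimensions, with interior means and a base density bounded above and below, the count is asymptotic to $\sqrt{8\theta N/(d\log N)}$, whatever the number of components. If such Gaussian data are arranged in $m\ge2$ single-component runs, each of length proportional to $N$, the count instead has order $(N/\log N)^{(m+1)/(m+3)}$.

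## 1 Introduction

Priors for nonparametric Bayesian clustering are often chosen for the partitions they generate. The uniform process was used for DNA motifs by Qin et al. (2003) and Jensen and Liu (2008). Wallach, Jensen, Dicker and Heller (2010) studied it as a way to avoid the "rich-get-richer" behavior of the Dirichlet and Pitman-Yor processes. They proved that the expected number of clusters grows like $\sqrt{2\theta N}$, and their simulations showed a flat distribution of cluster sizes. They also gave empirical evidence that the process, although not exchangeable, is insensitive to the ordering of the observations. Poux-Médard et al. (2021) later placed it in a larger family of sequential priors.

These asymptotic analyses concern the prior, whereas a practitioner reports a partition from the posterior. In their document clustering experiment, Wallach et al. found that the choice of prior visibly affected the inferred number of clusters. This raises a question that, to our knowledge, has not been studied: *what does the inferred number of clusters measure under the uniform process?*

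We show that, for well-specified mixtures with fixed hyperparameters, it measures a relative entropy. Under a smoothness condition on the kernel and a regularity condition on the true density (section 2), the posterior count is asymptotically an explicit, strictly decreasing function of the entropy of the mixing distribution relative to the base distribution. The same entropy determines the distribution of cluster sizes (section 3).

We then return to the question of ordering. For finite Gaussian mixtures, random reordering has no first-order effect on the count, but sorting the observations by component changes its growth exponent (section 4). Finally, we use the same analysis to compare predictive performance with that of the Dirichlet process (section 5). All proofs appear in the supplementary materials at the end of the paper.

## 2 Predictive Probabilities and the Mixture Model

### 2.1 Uniform Process

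Fix $\theta>0$ and a base distribution $G_0$ on a compact set $\Theta\subset\mathbb R^d$. Let $c_n$ be the cluster of observation $n$, and let $K_n$ be the number of clusters among the first $n$ observations, with $K_0=0$. When $K_{n-1}=k$, the uniform process sets
$$
\Pi(c_n=j\mid c_1,\dots,c_{n-1})=\begin{cases}\dfrac1{k+\theta}& j=1,\dots,k,\\[2mm] \pi_k:=\dfrac{\theta}{k+\theta}& j=k+1.\end{cases}
$$
We call the second case a *birth*. The cluster parameters, or *atoms*, $\phi_1,\phi_2,\dots$ are i.i.d. from $G_0$ and independent of the assignments. Given both, the $X_n$ are independent with densities $f_{\phi_{c_n}}$.

We write $\Pi$ and $\mathbb E$ for prior probability and expectation, and $\mathbb E^*$ for expectation under the true law of $\boldsymbol X=(X_1,\dots,X_N)$. The ratio of the model's marginal likelihood to the true likelihood is $Z_N$. Events $A_N$ are *negligible* if $\Pi(A_N\mid\boldsymbol X)\to0$ in probability under the true law. A quantity converges *in posterior probability* if deviations of each fixed size are negligible.

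### 2.2 Assumptions on the Kernel

The following is assumed throughout.

**Assumption (A).** The $f_\phi$ are positive densities with respect to a common measure. There is a function $B\geq0$ such that, for all $\phi,\phi'\in\Theta$ and $t>0$,
$$|\log f_\phi(x)-\log f_{\phi'}(x)|\le B(x)\,|\phi-\phi'|,\qquad \int e^{tB}f_\phi<\infty .$$

This covers Gaussian location kernels and Poisson kernels with means bounded away from zero. It also covers Dirichlet-multinomial kernels for documents of fixed length, with mean word probabilities bounded away from zero. Identifiability is not required.

Some results concern the following special case.

**Gaussian model.** The kernel $f_\phi$ is $\mathcal N(\phi,I_d)$, and $G_0$ has a Lebesgue density on $\Theta$ that is bounded above and away from zero.

### 2.3 Entropy of a Mixture

A *mixture* is a density $p_G=\int f_\phi\,G(d\phi)$, where $G$ is a distribution on $\Theta$. Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For a mixture $p^*$, define
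$$h(\varepsilon)=\inf\{\mathrm{KL}(G\|G_0):H(p_G,p^*)\le\varepsilon\},\qquad h_*=h(0).$$
Weak compactness and lower semicontinuity of relative entropy give $h(\varepsilon)\uparrow h_*$ as $\varepsilon\downarrow0$. If $p^*$ has a unique mixing distribution $G^*$, then $h_*=\mathrm{KL}(G^*\|G_0)$.

We call $p^*$ *regular* if either $h_*<\infty$, or
$$h(\varepsilon)=O(\log(1/\varepsilon))\quad\text{and}\quad\lim_{\eta\downarrow0}\ \limsup_{\varepsilon\downarrow0}\ \frac{h(\varepsilon^{1+\eta})}{h(\varepsilon)}=1 .$$
The second alternative will let us treat finite Gaussian mixtures, for which $h_*=\infty$.

## 3 Asymptotic Behavior of the Posterior

We first recall what is known for the standard exchangeable priors, and then state the new results for the uniform process.

### 3.1 Dirichlet and Pitman-Yor Processes

Miller and Harrison (2014) showed that Dirichlet and Pitman-Yor process mixtures with fixed parameters are inconsistent for the number of components of a finite mixture. Alamichel et al. (2022) extended this to other priors. Yang et al. (2019) bounded ratios of posterior probabilities of cluster counts for the Dirichlet process. Ascolani et al. (2023) gave settings in which a prior on the concentration parameter restores consistency.

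The closest result to ours is due to Ascolani (2026). For finite location mixtures and a sufficiently large concentration parameter, he showed that the Dirichlet process posterior has between two constant multiples of $\log N$ clusters. This is the same order as under the prior. None of these results applies to the uniform process.

### 3.2 Uniform Process: Number of Clusters

For $g\ge0$, define
$$\kappa(g)=\frac{1-e^{-g}}{\sqrt{g-1+e^{-g}}},\qquad F(g)=2\sqrt{g-1+e^{-g}},$$
with $\kappa(0)=\sqrt2$ by continuity. The derivative of $\kappa$ has the sign of $g-\sinh g$, so $\kappa$ is strictly decreasing. Set
$$h_N=h(N^{-1/4}),\qquad \kappa_N=\kappa(h_N)\sqrt{\theta N},\qquad F_N=F(h_N)\sqrt{\theta N}.$$

**Theorem 1.** *Assume (A), and let the observations be i.i.d. from a regular mixture $p^*$. Then $K_N/\kappa_N\to1$ in posterior probability, and*
$$\mathbb E^*\,|\log Z_N+F_N|=o(F_N+\sqrt N).$$
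*In particular, if $h_*<\infty$, then $K_N/\sqrt{\theta N}\to\kappa(h_*)$ in posterior probability.*

When $h_*$ is finite, it can therefore be estimated consistently by counting the clusters in a single posterior draw. The prior constant $\sqrt2$ survives only when $p^*=p_{G_0}$. For finite Gaussian mixtures, even the prior's order of growth is lost.

**Corollary 2.** *In the Gaussian model, let the observations be i.i.d. from a finite mixture whose means lie in the interior of $\Theta$. Then $h(\varepsilon)=\frac d2\log(1/\varepsilon)+O(1)$, so the mixture is regular. Moreover,*
$$K_N\sim\sqrt{\frac{8\theta N}{d\log N}},\qquad -\log Z_N\sim\sqrt{\frac{\theta d\,N\log N}{2}},$$
*in posterior probability and in probability, respectively.*

The number, weights and locations of the true components do not appear in either limit.

### 3.3 Uniform Process: Distribution of Cluster Sizes

Let $N_j$ be the size of cluster $j$. Its *relative size* is $N_j$ divided by the average size $N/K_N$.

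**Theorem 3.** *Under the assumptions of Theorem 1, the empirical distribution of the relative sizes converges in Wasserstein-1 distance, in posterior probability, to the following law:*

1. *if $h_*=0$, the uniform distribution on $[0,2]$;*
2. *if $0<h_*<\infty$, the law of $Y/\mathbb EY$, where $Y$ has density $e^y/(e^{h_*}-1)$ on $[0,h_*]$;*
3. *if $h_*=\infty$, the point mass at $1$.*

In the second case, large clusters outnumber small ones. On the scale $\sqrt N$, the number of clusters per unit of size rises exponentially from $\theta e^{-h_*}$ to $\theta$. The theorem makes no claim about clusters of a fixed size.

### 3.4 Summary of Asymptotic Results

These results share an informal explanation. The uniform process gives every existing cluster the same weight. It can therefore fit the data only by making the empirical distribution of its atoms resemble a suitable mixing distribution. For $K$ atoms drawn from $G_0$, this has probability about $e^{-hK}$. The posterior on birth times then behaves like the prior reweighted by $e^{-hK_N}$. This favors fewer clusters, born earlier, and hence more nearly equal in size. The resolution $N^{-1/4}$ appears because a Hellinger error $\varepsilon$ costs about $N\varepsilon^2$ in log likelihood, to be compared with a prior cost of about $\sqrt N$.

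## 4 Exchangeability

Wallach et al. assessed robustness by permuting the observations. A permutation chosen independently of i.i.d. data leaves their law unchanged, so the limits of section 3 hold after any such permutation. In this sense our results support their conclusion.

Data are often stored by category, however, and such an ordering is not independent of the data.

**Theorem 4.** *In the Gaussian model, fix $m\ge2$, $\gamma>0$, and interior points $\xi_1,\dots,\xi_m$ of $\Theta$ with $\xi_j\ne\xi_{j+1}$. Divide $1,\dots,N$ into $m$ consecutive runs, each of length at least $\gamma N$. Let the observations be independent, with density $f_{\xi_j}$ in run $j$. There is a constant $C$ such that*
$$\Pi\left(\frac1C\le\frac{K_N}{(N/\log N)^{(m+1)/(m+3)}}\le C\ \Big|\ \boldsymbol X\right)\to1$$
*in probability, uniformly over the run lengths.*

Consider a single sample from a two-component Gaussian mixture. In its original order, it yields $N^{1/2+o(1)}$ clusters. Sorted by generating component, it yields $N^{3/5+o(1)}$ clusters, by Theorem 4 applied conditionally on the component labels. Arranged in $m$ alternating runs, it yields an exponent that is arbitrarily close to $1$ for large $m$.

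The cause is that an old cluster can lose weight only through dilution. Each new run must create enough clusters to outnumber all earlier ones by a polynomial factor.

## 5 Application to Predictive Performance

By the chain rule, $\mathbb E^*(-\log Z_N)$ is the sum of the expected Kullback-Leibler errors of the first $N$ predictive densities. Theorem 1 identifies this cumulative error. It is asymptotic to $F_N$, and so has order at least $\sqrt N$, for every regular mixture other than $p_{G_0}$.

For a comparison, take the setting of Corollary 2 and suppose that $G_0$ has a continuous density. Theorem 1 of Ascolani (2026) gives a constant $A$ with the following property. For each $\varepsilon>0$, there is $c>0$ such that the corresponding Dirichlet process ratio satisfies $Z_N^{\rm DP}\ge cN^{-A}$ with probability at least $1-\varepsilon$. Since also $\mathbb E^*Z_N^{\rm DP}=1$, we obtain
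$$\log\frac{Z_N^{\rm DP}}{Z_N}\sim\sqrt{\frac{\theta d\,N\log N}{2}}\qquad\text{in probability.}$$
The Bayes factor thus favors the Dirichlet process even when the true components have equal weights. This does not conflict with the held-out advantage that Wallach et al. observed for the uniform process. Their experiment was high-dimensional, had $N=1000$, and learned the base distribution.

## 6 Discussion

Under our assumptions, one entropy governs the number of clusters, their sizes, and the marginal likelihood of a uniform process mixture. The base distribution therefore keeps a first-order influence on the partition as the sample grows. For finite Gaussian mixtures, the ordering can change the growth exponent itself, which is a reason to shuffle data before using this prior.

The analysis assumes a compact parameter set, a correctly specified kernel, and fixed $\theta$ and $G_0$. It does not cover hierarchical base distributions, and Theorem 4 gives the order of the count but not its constant.

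## Supplementary Materials

Below, $c$ and $C$ denote positive constants that do not depend on $N$ and may change from line to line.

### A. Preliminaries

Let $f_-=\inf_\phi f_\phi$, $f_+=\sup_\phi f_\phi$ and $R=f_+/f_-$. By (A), all powers of $R$ and $B$ are integrable against $f_+$. We use the Hilbert norm $\|u\|^2=\int u^2/f_-$. Since $|f_\phi-f_{\phi'}|\le Bf_+|\phi-\phi'|$, the map $\phi\mapsto f_\phi$ is bounded and Lipschitz in this norm. For mixtures $p,q$, any density $r$, and $\beta\in(0,1)$,
$$\mathrm{KL}(r\|q)\le\|r-q\|^2,\qquad H^2(p,q)\le\|p-q\|^2\le C_\beta H^{2-\beta}(p,q).\tag{1}$$
The first inequality is the $\chi^2$ bound on relative entropy. The last follows from $\|p-q\|^2\le4\int R(\sqrt p-\sqrt q)^2$ and Hölder's inequality.

Call $(K_1,\dots,K_N)$ the *path*. A *configuration* $\omega$ consists of a path and the atoms $\phi_1,\dots,\phi_{K_N}$. Given $\omega$, the model makes the observations independent, with densities
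$$q_n=f_{\phi_{K_n}}\ \text{ at a birth},\qquad q_n=\frac1{K_n}\sum_{j\le K_n}f_{\phi_j}\ \text{ otherwise}.$$
In all our results, the true $X_n$ are independent with mixture densities $p_n^*$. Put $L(\omega)=\prod_n(q_n/p_n^*)(X_n)$, so that $Z_N=\int L\,d\Pi$. For any event $A$ concerning assignments and atoms, Fubini's theorem gives
$$\mathbb E^*[Z_N\,\Pi(A\mid\boldsymbol X)]=\Pi(A).\tag{2}$$

As in the prior analysis of Wallach et al., we use the waiting time $T_j$ from birth $j$ to birth $j+1$. The $T_j$ are independent and geometric on $\{1,2,\dots\}$, with success probabilities $\pi_j$. Moreover, $K_n\le k$ if and only if $T_1+\dots+T_k\ge n$.

**Lemma 5.**

*(a) For $k\ge1$, $\Pi(K_N>k)\le(e^2\theta N/k^2)^k$.*

*(b) For $\lambda\in(0,1)$,*
$$\Pi\Big(K_n\le k,\ \sum_{i\le n}\pi_{K_{i-1}}\ge y\Big)\le(1-\lambda)^{-k}e^{-\lambda y}.$$
*In particular, $\Pi(K_n\le k)\le2^ke^{-n\pi_k/2}$.*

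*(c) Let $g\ge0$, $a=1-e^{-g}$ and $\nu=a\pi_k$. Let $\Pi_{g,k}$ make $T_1,\dots,T_k$ independent and geometric with success probabilities $(\pi_j-\nu)/(1-\nu)$. For any event $E$ determined by these variables,*
$$e^{-gk}\,\Pi(K_n=k,E)\le\exp\Big\{(1+\theta)g-F(g)\sqrt{\theta n}\;\frac{x+x^{-1}}2\Big\}\,\Pi_{g,k}(E),$$
*where $x=(k+\theta)/(\kappa(g)\sqrt{\theta n})$.*

*(d) For each $\varepsilon>0$ and $g_0<\infty$, there is $c>0$ such that, for all $g\le g_0$ and all weights $0\le w_j\le1/j$,*
$$\Pi_{g,k}\Big(\Big|\sum_{j\le k}w_j(T_j-\mathbb E_{g,k}T_j)\Big|>\varepsilon k\Big)\le2e^{-ck}.$$

*Proof.* (a) At most $N^k/k!$ positive integer $k$-tuples have sum less than $N$. Each has probability at most $\prod_{j\le k}\pi_j\le\theta^k/k!$. Now use $k!\ge(k/e)^k$.

(b) The process $(1-\lambda)^{K_n}\exp(\lambda\sum_{i\le n}\pi_{K_{i-1}})$ is a supermartingale, because $1-\lambda\pi\le e^{-\lambda\pi}$. Apply Markov's inequality.

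(c) The case $g=0$ is trivial. Otherwise put $\mu=-\log(1-\nu)\ge\nu$. Then $\mathbb Ee^{\mu T_j}=(1-\nu/\pi_j)^{-1}$, and $\Pi_{g,k}$ is the exponential tilt by $e^{\mu\sum T_j}$. Since $K_n=k$ implies $\sum_{j\le k}T_j\ge n$,
$$\Pi(K_n=k,E)\le e^{-\nu n}\,\Pi_{g,k}(E)\prod_{j\le k}\Big(1-a\frac{j+\theta}{k+\theta}\Big)^{-1}.$$
The factor with $j=k$ equals $e^g$. By monotonicity, the logarithm of the product of the other factors is at most
$$-(k+\theta)\int_0^1\log(1-au)\,du=(k+\theta)\Big(1-\frac{(1-a)g}a\Big).$$
After multiplication by $e^{-gk}$, the total exponent is therefore at most
$$(1+\theta)g-\frac{a\theta n}{k+\theta}-\frac{(k+\theta)(g-a)}a .$$
This is the stated expression.

(d) The success probability of $T_j$ is at least $e^{-g_0}\pi_j\ge c/j$. The variables $w_jT_j$ are thus independent and uniformly subexponential, and Bernstein's inequality applies. ∎

The next lemma is a standard likelihood ratio bound in the manner of Wong and Shen (1995). Put $\Delta(\omega)=\sum_nH^2(q_n,p_n^*)$.

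**Lemma 6.** *There is a constant $C$ such that, if $k\ge1$ and $t\ge Ck\log N$, then with probability tending to one,*
$$\sup\{L(\omega):K_N\le k,\ \Delta(\omega)\ge t\}\le e^{1-t/2}.$$

*Proof.* Move each atom to a nearest point of an $N^{-2}$-net of $\Theta$, obtaining $\omega'$. The number of resulting configurations is at most $(CN^{2d+1})^k$. By (1), $\Delta(\omega')\ge t-1$ for large $N$. By (A),
$$L(\omega)\le L(\omega')\exp\Big(N^{-2}\sum_nB(X_n)\Big),$$
and the last factor is at most $e$ with probability tending to one. Finally,
$$\mathbb E^*\sqrt{L(\omega')}=\prod_n\big(1-\tfrac12H^2(q_n',p_n^*)\big)\le e^{-(t-1)/2}.$$
Hence $L(\omega')>e^{-t/2}$ has probability at most $e^{1/2-t/4}$. A union bound completes the proof. ∎

### B. A Lower Bound on the Marginal Likelihood

In sections B–E, the data are i.i.d. from $p^*$. We bound $\mathbb E^*(-\log Z_N)$ by constructing a joint law for configurations and data and applying the chain rule for relative entropy, as in the control approach to large deviations (Dupuis and Ellis, 1997).

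The obvious construction uses i.i.d. atoms and birth times independent of the data. It incurs two losses that can be as large as the leading term. One comes from sampling noise in the atoms, and the other from observations that fit their newborn clusters poorly. We remove the first by systematic sampling (Madow, 1949), and the second by coupling births to observations.

**Lemma 7.** *For each $\delta>0$ there is $C_\delta$ with the following property. For every $G$ with $g=\mathrm{KL}(G\|G_0)<\infty$, there is a random sequence of atoms such that, for all $k$,*
$$\mathrm{KL}\big(\mathrm{Law}(\phi_1,\dots,\phi_k)\,\|\,G_0^{\otimes k}\big)\le(g+\delta)k+C_\delta,$$
*and $S_k=\sum_{j\le k}(f_{\phi_j}-p_G)$ has mean squared norm at most $\delta k+C_\delta$.*

*Proof.* Partition $\Theta$ into $D=D(\delta)$ cells, within each of which $\|f_\phi-f_{\phi'}\|^2\le\delta/2$. Let $w_i$ be their $G$-masses, and ignore cells of mass zero.

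We construct a block of $\ell$ atoms. Cut $[0,\ell)$ into intervals of lengths $\ell w_i$. Take $U$ uniform on $[0,1)$, and let $t_i$ count the points $U,U+1,\dots,U+\ell-1$ in interval $i$. Then $t_i$ is a rounding of $\ell w_i$, with mean $\ell w_i$ and variance at most $\ell w_i$. Arrange $t_i$ copies of each label $i$ in uniformly random order. Draw the atoms independently from $G$ conditioned on the labeled cells. Every atom then has marginal law $G$.

The relative entropy of the block with respect to $G^{\otimes\ell}$ equals that of $t$ with respect to the multinomial law. The multinomial probability of $t$ is at least $(\ell+1)^{-D}e^{-\ell\,\mathrm{KL}(t/\ell\|w)}$ (Cover and Thomas, 2006, Theorem 11.1.4). By the $\chi^2$ bound, the relative entropy of the block is therefore at most
$$D\log(\ell+1)+\sum_i\frac{\mathrm{Var}(t_i)}{\ell w_i}\le D\log(\ell+1)+D.$$
Conditioning on the labels shows that the mean of $\|S_\ell\|^2$ is at most $\delta\ell/2+CD^2$.

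Choose $\ell=\ell(\delta)$ so that both bounds are at most $\delta\ell$, and concatenate independent blocks. Their sums are centered, so both bounds add over blocks. An incomplete block contributes at most $C_\delta$. Since the marginals are $G$, changing the reference measure from $G^{\otimes k}$ to $G_0^{\otimes k}$ adds exactly $gk$. ∎

**Proposition 8.** *Let $\delta\in(0,1)$, $N\ge2$ and $g=\mathrm{KL}(G\|G_0)\le N/(4\theta)$. Then*
$$\mathbb E^*(-\log Z_N)\le F(g)\sqrt{\theta N}+C\delta(1+F(g))\sqrt N+3N\|p_G-p^*\|^2+C_\delta(g+\log N).$$
*Neither constant depends on $G$, and $C$ does not depend on $\delta$.*

*Proof.* We construct a law $Q$ for the path, atoms and data.

*The path.* Put $a=1-e^{-g}$, $\nu=\sqrt{\theta(g-a)/N}\le\frac12$ and $\mu=-\log(1-\nu)\le\nu+\nu^2$. Under $Q$, let the path be Markov, with birth probability
$$b_k=\frac{(\pi_k-\nu)_+}{1-\nu}\le\pi_k$$
at level $k$. Note that $b_0=1$. A step from level $k\ge1$ contributes at most $\mu$ to $\log(dQ/d\Pi)$ if there is no birth, and $\mu+\log(1-\nu/\pi_k)$ if there is one. The numbers $\nu/\pi_k$ are spaced $\nu/\theta$ apart. So, for $g>0$ and $Q$-almost every path,
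$$\begin{aligned}\log\frac{dQ}{d\Pi}(\text{path})+gK_N&\le\mu N+g+\sum_{k\ge1:\,\pi_k>\nu}\big(g+\log(1-\nu/\pi_k)\big)_+\\&\le\mu N+g+\frac\theta\nu\int_0^a\big(g+\log(1-u)\big)\,du\\&=\mu N+g+\frac{\theta(g-a)}\nu\\&\le F(g)\sqrt{\theta N}+(1+\theta)g.\end{aligned}\tag{3}$$
For $g=0$, the first and last expressions both vanish.

If $1\le k\le\sqrt N$ and $\pi_k\ge2\nu$, then $b_k\ge\pi_k/2$, so the expected time spent at level $k$ is at most $Ck$. At every other positive level, $1/k\le N^{-1/2}+C\nu$. Consequently,
$$\mathbb E_Q\sum_{n=2}^N\frac1{K_{n-1}}\le C(1+F(g))\sqrt N,\qquad\mathbb E_Q\sum_{n=2}^N\frac1{K_{n-1}^2}\le C(g+\log N).\tag{4}$$
Since $b_k\le\theta/k$, we also have $\mathbb E_QK_N\le C(1+F(g))\sqrt N$.

*The atoms.* Draw these as in Lemma 7, independently of the path.

*The data.* For a constant $M$, define the density
$$f_\phi^M=\min(f_\phi,Mp^*)+\Big(1-\int\min(f_\phi,Mp^*)\Big)p^*\le(M+1)p^* .$$
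We have
$$|f^M_\phi-f_\phi|\le f_+1_{\{R>M\}}+p^*\int f_+1_{\{R>M\}}.$$
By dominated convergence, we can choose $M=M(\delta)$ so that $\|f_\phi^M-f_\phi\|^2\le\delta$ for every $\phi$. Choose $k_0$ with $(M+1)\pi_{k_0}\le\frac12$. Set $r_k=f^M_{\phi_{k+1}}$ for $k\ge k_0$, and $r_k=p^*$ for $k<k_0$.

Given the path and atoms, draw the observations independently. When $K_{n-1}=k$, give $X_n$ density $r_k$ at a birth. Otherwise give it the density
$$\tilde r_k=\frac{p^*-b_kr_k}{1-b_k},$$
which is nonnegative by the choice of $k_0$. Conditionally on the atoms and on $(K_i,X_i)_{i<n}$, the density of $X_n$ is $b_kr_k+(1-b_k)\tilde r_k=p^*$. Thus the observations are exactly i.i.d. from $p^*$ under $Q$.

*The relative entropy.* Compare $Q$ with the model as laws of the path, the atoms $\phi_1,\dots,\phi_{K_N+1}$ and the data. By data processing, their relative entropy is at least $\mathbb E^*(-\log Z_N)$. We bound it by the chain rule.

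By (3) and Lemma 7, the path and atoms together contribute at most
$$F(g)\sqrt{\theta N}+(2+\theta)g+\delta\,\mathbb E_QK_N+C_\delta .$$
By (1), the observations at births contribute at most $\delta\,\mathbb E_QK_N+Ck_0$. At any other step at level $k$, we have $\|\tilde r_k-p^*\|\le C/k$ and $q_n=p_G+S_k/k$. Averaging over the atoms, such a step contributes at most
$$\mathbb E_Q\|\tilde r_k-p_G-S_k/k\|^2\le3\|p_G-p^*\|^2+\frac{3\delta}k+\frac{C_\delta}{k^2}.$$
Summing these bounds with (4) proves the proposition. ∎

### C. Proof of Theorem 1

Put $s_N=F_N+\sqrt N$. By regularity, $h_N=O(\log N)$ and $s_N=O(\sqrt{N\log N})$. For $\eta\in(0,\frac14)$, write
$$n_\eta=N-\lceil N^{1-\eta}\rceil,\qquad g_\eta=h(N^{-1/4+\eta}).$$

If $h_*>0$, regularity implies that $h(N^{-1/4\pm\eta})/h_N$ is arbitrarily close to $1$ when $\eta$ is small and then $N$ is large. The same holds for the corresponding ratios of values of $F$ and $\kappa$. Indeed, these functions are positive and continuous on $(0,\infty)$, with $F(g)\sim2\sqrt g$ and $\kappa(g)\sim g^{-1/2}$ at infinity. We use this repeatedly.

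**Lemma 9.** *For fixed $\eta$ and any events $A_N$ determined by the path, with probability tending to one,*
$$Z_N\,\Pi(A_N\mid\boldsymbol X)\le e^{-\sqrt N\log N}+N^2\,\mathbb E\big[1_{A_N}e^{-g_\eta K_{n_\eta}}\big].$$

*Proof.* We first recall Csiszár's (1984) bound for convex sets, in the form
$$\Pi\Big(H\Big(\frac1j\sum_{i\le j}f_{\phi_i},\,p^*\Big)\le\varepsilon\Big)\le e^{-jh(\varepsilon)}.\tag{5}$$
To see this, condition $G_0^{\otimes j}$ on the event, and let $\bar G$ be the common marginal of the conditioned law. Convexity of $H^2$ gives $H(p_{\bar G},p^*)\le\varepsilon$. Minus the log probability of the event is the relative entropy of the conditioned law. This is at least $j\,\mathrm{KL}(\bar G\|G_0)\geq jh(\varepsilon)$.

Now take $k=\lceil\sqrt N\log N\rceil$ and $t=Ck\log N$, with $C$ as in Lemma 6. Let $E=\{K_N\le k,\ \Delta<t\}$. By Lemma 5(a), (2) and Lemma 6, we have $\int_{E^c}L\,d\Pi\le e^{-\sqrt N\log N}$ with probability tending to one.

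On $E$, for large $N$, at least $N^{1-\eta}/2$ of the steps after $n_\eta$ are not births. One of them satisfies
$$H^2(q_n,p^*)\le2tN^{\eta-1}\le N^{-1/2+2\eta}.$$
So the event in (5) occurs with $\varepsilon=N^{-1/4+\eta}$ for some $j\in[K_{n_\eta},N]$. The atoms are independent of the path, and a union bound gives
$$\Pi(A_N\cap E)\le N\,\mathbb E[1_{A_N}e^{-g_\eta K_{n_\eta}}].$$
Apply (2) and Markov's inequality, with a further factor of $N$. ∎

**The marginal likelihood.** Let $W_N=(-\log Z_N-F_N)/s_N$. Choose $G$ with
$$H(p_G,p^*)\le N^{-1/4-\eta},\qquad\mathrm{KL}(G\|G_0)\le h(N^{-1/4-\eta})+1/N.$$
By (1) with $\beta$ small, $N\|p_G-p^*\|^2=o(\sqrt N)$. Apply Proposition 8, and then let $\delta$ and $\eta$ decrease to zero. This gives $\limsup\mathbb E^*W_N\le0$.

In the other direction, summing Lemma 5(c) over $k$ gives
$$\mathbb Ee^{-g_\eta K_{n_\eta}}\le\exp\big\{-F(g_\eta)\sqrt{\theta n_\eta}+O(\log N)\big\}.\tag{6}$$
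Apply Lemma 9 to the whole space, with $\eta$ arbitrarily small. It shows that the negative part $(W_N)_-$ tends to zero in probability. Also,
$$(W_N)_-\le1+(\log Z_N)_+/s_N,\qquad\mathbb E^*(\log Z_N)_+\le\mathbb E^*Z_N=1.$$
Hence $\mathbb E^*(W_N)_-\to0$, and therefore $\mathbb E^*|W_N|\to0$, as claimed.

Together with (2) and Lemma 9, this gives two sufficient conditions for events $A_N$ to be negligible. In each, $c>0$ is fixed and $N$ is large.

- **(N1)** $\Pi(A_N)\le e^{-F_N-cs_N}$.
- **(N2)** $A_N$ is determined by the path, and $\mathbb E[1_{A_N}e^{-g_\eta K_{n_\eta}}]\le e^{-F_N-cs_N}$ for some fixed $\eta$.

**The number of clusters.** Fix $\varepsilon\in(0,\frac12)$. It suffices to show that, for every sufficiently small $\eta$, outside a negligible event,
$$|K_{n_\eta}-\kappa_N|\le\varepsilon\kappa_N\quad\text{and}\quad K_N-K_{n_\eta}\le\varepsilon\kappa_N.\tag{7}$$

Suppose first that $h_*=0$, so that $F_N=0$. We have $\sum_{j\le k}\mathbb ET_j=k^2/(2\theta)+O(k)$. Apply Lemma 5(d) with $g=0$ and $w_j=1/k$. For $n\sim N$, any fixed relative deviation of $K_n$ from $\sqrt{2\theta N}$ then has prior probability at most $e^{-c\sqrt N}$. Thus (N1) gives (7).

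Now suppose that $h_*>0$, so that $s_N=O(F_N)$. Apply Lemma 5(c) with $g=g_\eta$ and $n=n_\eta$. For small $\eta$ and large $N$, the inequality $|k-\kappa_N|>\varepsilon\kappa_N$ implies $|x-1|>\varepsilon/2$. It therefore implies $(x+x^{-1})/2\ge1+\varepsilon^2/10$. For $\eta$ small enough, the sum of $e^{-g_\eta k}\Pi(K_{n_\eta}=k)$ over these $k$ is at most $e^{-(1+\varepsilon^2/20)F_N}$. Now (N2) gives the first half of (7).

For the second half, let
$$A_N=\{K_{n_\eta}\ge\kappa_N/2,\ \ K_N-K_{n_\eta}>\varepsilon\kappa_N\}.$$
Condition on a path up to time $n_\eta$ with $K_{n_\eta}\ge\kappa_N/2$. The number of later births is stochastically dominated by a binomial variable with mean at most $CN^{1-\eta}/\kappa_N$. Since $h_N=O(\log N)$, we have $\kappa_N^2\ge cN/\log N$ and $F_N\le C\kappa_N\log N$. The conditional probability of $A_N$ is thus at most
$$\Big(\frac{CN^{1-\eta}}{\varepsilon\kappa_N^2}\Big)^{\varepsilon\kappa_N}\le N^{-\varepsilon\eta\kappa_N/2}\le e^{-c\varepsilon\eta F_N}.$$
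For $\eta'<\eta$ we have $n_{\eta'}\le n_\eta$, so
$$\mathbb E[1_{A_N}e^{-g_{\eta'}K_{n_{\eta'}}}]\le e^{-c\varepsilon\eta F_N}\,\mathbb Ee^{-g_{\eta'}K_{n_{\eta'}}}.$$
By (6), we can choose $\eta'$ so small that the last expectation is at most $e^{-(1-c\varepsilon\eta/2)F_N}$. Then (N2), applied with $\eta'$, completes the proof. ∎

### D. Proof of Theorem 3

Fix a small $\varepsilon>0$. Let $N_j(n)$ be the size of cluster $j$ at a given time $n\le N$, and let $\bar N_j(n)$ be its prior mean given the path. Given the path, the assignments are independent. Hence the conditional mean of
$$V=\sum_j|N_j(n)-\bar N_j(n)|$$
is at most $\sum_j\bar N_j(n)^{1/2}\le\sqrt{NK_N}$. Changing one assignment changes $V$ by at most $2$. The bounded differences inequality and Lemma 5(a) give
$$\Pi(V>\varepsilon N)\le e^{-cN}+e^{-\sqrt N\log N}.$$
By (N1), this event is negligible. We may therefore replace sizes by their conditional means, at a cost $O(\varepsilon)$ in Wasserstein distance.

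**Finite entropy.** Take $\eta$ as in (7), and put $n=n_\eta$ and $g=g_\eta\to h_*$. On $\{K_n=k\}$,
$$\Big|\bar N_j(n)-\sum_{i=j}^k\frac{T_i}i\Big|\le\frac{T_k}k+C\log N .$$
Under $\Pi_{g,k}$, the mean of $T_i$ is $(1-\nu)/(\pi_i-\nu)$. Put $a_*=1-e^{-h_*}$. Uniformly in $j\le k$ and $|k-\kappa_N|\le\varepsilon\kappa_N$, Riemann approximation gives
$$\sum_{i=j}^k\frac{\mathbb E_{g,k}T_i}i=\frac k\theta\,v(j/k)+o(k),\qquad v(x)=\int_x^1\frac{du}{1-a_*u}.$$

Let $E_k$ be the event that one of the sums $\sum_{i=j}^kT_i/i$ differs from its $\Pi_{g,k}$-mean by more than $\varepsilon k$. Lemma 5(d) gives $\Pi_{g,k}(E_k)\le2ke^{-ck}$. Lemma 5(c) then gives
$$\sum_{|k-\kappa_N|\le\varepsilon\kappa_N}e^{-gk}\,\Pi(K_n=k,E_k)\le e^{-F_N-c\sqrt N}.$$
Outside $E_k$, we also have $T_k/k\le\varepsilon k+C$. By (7) and (N2), outside a negligible event,
$$\max_{j\le K_n}\Big|\bar N_j(n)-\frac{K_n}\theta\,v(j/K_n)\Big|\le3\varepsilon K_n .$$

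The steps after $n$ add $o(N)$ observations and, by (7), at most $\varepsilon\kappa_N$ clusters. The empirical law of the relative sizes is therefore within $O(\varepsilon)$ of the law of $\kappa(h_*)^2v(U)$, where $U$ is uniform on $[0,1]$.

For $h_*=0$, this variable is $2(1-U)$. Otherwise it is $a_*Y/(h_*-a_*)$, where $Y=h_*+\log(1-a_*U)$. This $Y$ has the stated density, and its mean is $(h_*-a_*)/a_*$.

**Infinite entropy.** Here
$$h_N\kappa_N\sim\theta N/\kappa_N\sim F_N/2,\qquad\kappa_N=o(F_N).$$
Put $\delta=\varepsilon^2/20$. Choose $\eta$ so that $g_\eta\ge(1-\delta)h_N$ for large $N$, and so that (7) holds with $\delta$ in place of $\varepsilon$. Consider
$$A_N=\{|K_{n_\eta}-\kappa_N|\le\delta\kappa_N,\ \ K_{\lfloor\varepsilon N\rfloor}<(1-\varepsilon)\kappa_N\}.$$
On this event,
$$\sum_{i\le n_\eta}\pi_{K_{i-1}}\ge\frac{\theta N}{\kappa_N}\Big(\frac\varepsilon{1-\varepsilon}+\frac{1-\varepsilon}{1+\delta}-o(1)\Big)\ge\frac{\theta N}{\kappa_N}(1+\varepsilon^2-2\delta).$$
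Lemma 5(b) with $\lambda=1-\delta$ yields
$$\mathbb E[1_{A_N}e^{-g_\eta K_{n_\eta}}]\le\exp\Big\{-\frac{F_N}2\big(2+\varepsilon^2-6\delta-o(1)\big)\Big\}.$$
Thus $A_N$ is negligible by (N2).

By Theorem 1, outside a negligible event, at least a fraction $1-2\varepsilon$ of the clusters are therefore born by time $\varepsilon N$. Each of these has
$$\bar N_j(N)\ge\frac{N-\varepsilon N-K_N}{K_N}\ge(1-2\varepsilon)\frac N{K_N}.$$
The numbers $K_N\bar N_j(N)/N$ are nonnegative and average to $1$. Their mean absolute deviation from $1$ is twice their mean shortfall, which makes it at most $8\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### E. Proof of Corollary 2

For every polynomial $P$, there is a polynomial $\tilde P$ with $\int\tilde Pf_\phi=P(\phi)$. It is obtained by replacing monomials with Hermite polynomials, as in the method of moments (Lindsay, 1989). The Cauchy-Schwarz inequality then gives, for distributions $G,G'$ on $\Theta$,
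$$\Big|\int P\,dG-\int P\,dG'\Big|\le C_P\,H(p_G,p_{G'}).\tag{8}$$

Let $\xi_i$ be the distinct atoms of the true mixing distribution $G^*$, and take $P(\phi)=\prod_i|\phi-\xi_i|^2$. Then $P(\phi)\ge c\min_i|\phi-\xi_i|^2$, so $\int e^{-P/\varepsilon}dG_0\le C\varepsilon^{d/2}$. If $H(p_G,p^*)\le\varepsilon$, then (8) gives $\int P\,dG\le C\varepsilon$. The variational inequality for relative entropy now gives
$$\mathrm{KL}(G\|G_0)\ge-\frac1\varepsilon\int P\,dG-\log\int e^{-P/\varepsilon}dG_0\ge\frac d2\log\frac1\varepsilon-C .$$

Conversely, let $G$ be $G^*$ convolved with the uniform distribution on a centered ball of radius $c\sqrt\varepsilon$. In a Taylor expansion of $f_\phi$, the linear terms average to zero. Hence $\|p_G-p^*\|\le\varepsilon$ if $c$ is small enough. Also $dG/dG_0\le C\varepsilon^{-d/2}$, which gives the matching upper bound on $h(\varepsilon)$.

Thus $p^*$ is regular and $h_N\sim\frac d8\log N$. Both limits follow from Theorem 1. ∎

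### F. Proof of Theorem 4

Put
$$\rho=(N/\log N)^{1/(m+3)},\qquad\Lambda=N/\rho^2=\rho^{m+1}\log N.$$
We must show that $K_N$ has order $\rho^{m+1}$. All estimates below are uniform in the run lengths.

**The marginal likelihood.** Let $k_0=0$, and let $k_j=\lceil\rho^{j+1}\rceil$ for $j\geq1$. Define a set $E$ of configurations as follows. Run $j$ begins with $k_j-k_{j-1}$ consecutive births, whose atoms lie within $1/N$ of $\xi_j$, and it has no other births. This is possible because $k_m=o(N)$. Steps without births occur only at levels $k\ge k_1$, and $1-\pi_k\ge e^{-\theta/k}$. Therefore
$$\Pi(E)\ge N^{-Ck_m}e^{-\theta N/k_1}\ge e^{-C\Lambda}.$$

Since $k_{j-1}/k_j\le2/\rho$, every configuration in $E$ satisfies $|q_n-p_n^*|\le(2+B)f_+/\rho$ for all $n$. By (1), $\log(q_n/p_n^*)(X_n)$ has mean at least $-C/\rho^2$. Since $|\log(q_n/p_n^*)|\le|q_n-p_n^*|/f_-$, its second moment is at most $C/\rho^2$. Jensen's inequality gives
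$$\log Z_N\ge\log\Pi(E)+\sum_n\int\log\frac{q_n}{p_n^*}(X_n)\,\Pi(d\omega\mid E).$$
The summands are independent, and their sum has mean at least $-C\Lambda$ and variance at most $C\Lambda$. By Chebyshev's inequality, $Z_N\ge e^{-C_1\Lambda}$ with probability tending to one. By (2), events of prior probability at most $e^{-(C_1+1)\Lambda}$ are negligible.

**The upper bound.** Take $k=\lceil C_2\rho^{m+1}\rceil$. Since $m\ge2$, we have $k^2/N\ge N^{1/6}$ for large $N$. Lemma 5(a) gives $\Pi(K_N>k)\le e^{-C_2\Lambda/7}$. The event $\{K_N>k\}$ is thus negligible when $C_2$ is large.

**The lower bound.** The upper bound and Lemma 6 show that $\{\Delta>C_3\Lambda\}$ is negligible when $C_3$ is large. Let $n_0$ be the midpoint of the first run, rounded down. For $c_0>0$ and large $N$, Lemma 5(b) gives
$$\Pi(K_{n_0}\le c_0\rho^2)\le\exp\Big\{c_0\rho^2-\frac{\gamma\theta\Lambda}{7c_0}\Big\}.$$
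This event is negligible when $c_0$ is small.

Take a configuration outside these three negligible events. The second half of run $j$ contains at least $\gamma N/3$ steps without births. One of them, $n_j$, satisfies
$$H^2(q_{n_j},f_{\xi_j})\le C\Lambda/N=C/\rho^2.$$
Let $G_j$ be the empirical distribution of the first $K_{n_j}$ atoms, so that $q_{n_j}=p_{G_j}$. By (8),
$$\int|\phi-\xi_j|^2\,dG_j\le C/\rho .$$
Since $\xi_{j+1}\ne\xi_j$, it follows that $\int|\phi-\xi_{j+1}|^2dG_j\ge c$ for large $N$.

Every atom counted in $G_j$ is also counted in $G_{j+1}$. Therefore, for $1\le j<m$,
$$c\,K_{n_j}\le\sum_{i\le K_{n_j}}|\phi_i-\xi_{j+1}|^2\le\sum_{i\le K_{n_{j+1}}}|\phi_i-\xi_{j+1}|^2\le\frac C\rho\,K_{n_{j+1}}.$$
Iterating from $K_{n_1}\ge K_{n_0}>c_0\rho^2$ gives $K_N\ge K_{n_m}\ge c\rho^{m+1}$. ∎
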